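# A SHORT CONVERGENCE PROOF FOR TWO ALGORITHMS FOR FINDING A COMMON ZERO OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence of the cyclic and parallel steepest-descent algorithms of Tuyen and Trang. These algorithms solve a variational inequality over the nonempty set of common zeros of finitely many $m$-accretive operators, in a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. We keep the original conditions on the parameters, and assume only that the mapping in the inequality is Lipschitz and strongly accretive. The limit is obtained from weighted means of the squared distances to the iterates. No implicit path, Banach limit or Maingé-type case distinction is needed.

**Keywords.** Accretive operator; Asymptotic center; Steepest descent method; Variational inequality; Weighted mean.

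**2010 Mathematics Subject Classification.** 47H06, 47H09, 47H10, 47J25.

## 1. INTRODUCTION

Let $E$ be a smooth real Banach space with normalized duality mapping $j$. Given $F:E\to E$ and a nonempty set $S\subset E$, the variational inequality $\mathrm{VI}^*(F,S)$ asks for a point $p\in S$ with

$$\langle Fp,\,j(z-p)\rangle\ge 0,\quad \forall z\in S.$$

In 2001, Yamada [15] proposed the hybrid steepest-descent method for the case where $E$ is a Hilbert space and $S$ is the fixed point set of a nonexpansive mapping. In 2008, Ceng, Ansari and Yao [4] treated the zero set of one $m$-accretive operator in a uniformly smooth Banach space. In 2019, Tuyen and Trang [14] passed to finitely many operators. Their two algorithms, recalled in Section 3, have parameters subject to the following conditions, for all $n\ge0$ and $i=1,\dots,N$:

- **(C1)** $r_n^i\ge r>0$;
- **(C2)** $0<\alpha<\beta_n^i<\beta<1$;
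- **(C3)** $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum_{n=0}^\infty\lambda_n=\infty$.

**Theorem 1.1.** [14, Theorems 3.1 and 3.3] *Let $E$ be a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm. Let $F:E\to E$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. Let $A_1,\dots,A_N$ be $m$-accretive operators on $E$ with $S=\bigcap_iA_i^{-1}0\neq\emptyset$. Under* (C1)–(C3), *every sequence generated by Algorithm 3.1 or 3.2 converges strongly to the unique solution of $\mathrm{VI}^*(F,S)$.*

The proof in [14] has three stages. The solution $p$ is first obtained as the limit of an implicit path, by a theorem of [4] in the line of Reich [10] and Takahashi and Ueda [13]. A second result of [4] gives $\limsup_n\langle Fp,j(p-v_n)\rangle\le0$ for bounded approximate fixed point sequences $\{v_n\}$. Finally, two cases are distinguished, and they are settled by Maingé's lemma [8] and a lemma on recursive inequalities.

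The closest general result that we know is due to Aoyama and Toyoda [1]. It concerns Halpern and viscosity iterations for strongly nonexpansive sequences, in a wider class of spaces. Its proof has the same three stages (see [1, Lemmas 2.2, 2.3, 2.7 and 2.9]), followed by Suzuki's reduction [11] of viscosity iterations to Halpern iterations.

In this paper, we replace all three stages by one minimization. We sum the basic estimate for the iterates with suitable weights, and we let $p$ minimize the upper limit of the weighted means of $\|x_{k+1}-\cdot\|^2$. Uniform convexity shows that $p\in S$. Comparing $p$ with $p-sFp$ for small $s>0$ then shows that $x_n\to p$. The existence of a solution comes out of the argument, and the hypothesis $\delta+\lambda>1$ is never used.

Several ingredients are classical. The fixed point property of asymptotic centers is due to Edelstein [5]. Minimizing a limit of squared distances and perturbing the minimizer is the method applied to the implicit path in [10, 13]. Its version with upper limits is due to Morales [9]; see the account in [7]. Means weighted by step sizes appear in Bruck [2], and Kohlenbach and Leuştean [6] used Cesàro means in place of Banach limits in a proof that still relies on the path. Our contribution is to apply the minimization to the explicit iterates, with weights for which the basic estimate telescopes. We have not found this argument in the literature.

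Section 2 contains two elementary lemmas. Section 3 proves the convergence of both algorithms, and Section 4 records consequences for nonexpansive mappings and Hilbert spaces.

## 2. PRELIMINARIES

From now on, $E$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm. We use the following textbook facts; see [12].

- **(P1)** $E$ is reflexive. Hence a continuous convex function on $E$ that tends to $\infty$ as $\|x\|\to\infty$ attains its minimum.
- **(P2)** The duality mapping $j$, given by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$, is single-valued and odd. For each $v\in E$, the function $x\mapsto\langle v,j(x)\rangle$ is uniformly continuous on bounded sets.

Since $2\langle a,j(a+b)\rangle\le\|a\|^2+\|a+b\|^2$, we have

$$\|a+b\|^2\le\|a\|^2+2\langle b,j(a+b)\rangle,\quad\forall a,b\in E. \tag{2.1}$$

An operator $A:E\to2^E$ is *$m$-accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$, and $I+sA$ is onto for every $s>0$. Its resolvents $J_s^A=(I+sA)^{-1}$ are nonexpansive self-mappings of $E$ with $\mathrm{Fix}(J^A_s)=A^{-1}0$.

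Let $\delta,\lambda>0$. A mapping $F:E\to E$ is *$\delta$-strongly accretive* if, for all $x,y\in E$,

$$\langle Fx-Fy,j(x-y)\rangle\ge\delta\|x-y\|^2.$$

It is *$\lambda$-strictly pseudocontractive* if, for all $x,y\in E$,

$$\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\lambda\|x-y-(Fx-Fy)\|^2.$$

**Remark 2.1.** If $F$ has both properties, then $\lambda\|x-y-(Fx-Fy)\|^2\le\|x-y\|^2$. So $F$ is Lipschitz with constant $1+\lambda^{-1/2}$.

The next two lemmas are known (compare [1, Lemma 2.1] and [14, Lemma 2.4]), and we include their proofs. For $t\in[0,1]$, write

$$\Delta_t(a,b)=(1-t)\|a\|^2+t\|b\|^2-\|(1-t)a+tb\|^2\ge0 .$$

**Lemma 2.1.** *Let $\{a_n\},\{b_n\}\subset E$ be bounded, and let $\{t_n\}$ lie in a compact subset of $(0,1)$. If $\Delta_{t_n}(a_n,b_n)\to0$, then $a_n-b_n\to0$.*

*Proof.* The function $t\mapsto\Delta_t$ is concave and vanishes at $0$ and $1$. Thus $\Delta_t\ge2\min\{t,1-t\}\Delta_{1/2}$, and so $\Delta_{1/2}(a_n,b_n)\to0$. Also $\Delta_{1/2}(a,b)\ge(\|a\|-\|b\|)^2/4$. Hence every subsequence has a further subsequence along which $\|a_n\|$, $\|b_n\|$ and $\|(a_n+b_n)/2\|$ have a common limit. Along it, $a_n-b_n\to0$. This is clear if the limit is $0$, and otherwise follows from uniform convexity after division by $\max\{\|a_n\|,\|b_n\|\}$. □

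**Lemma 2.2.** *If $A$ is $m$-accretive and $s\ge r>0$, then $\|x-J_r^Ax\|\le2\|x-J_s^Ax\|$ for all $x\in E$.*

*Proof.* Put $v=J_s^Ax$. Then $(x-v)/s\in Av$, so $v=J_r^A\big(v+\frac rs(x-v)\big)$. Therefore $\|v-J_r^Ax\|\le(1-\frac rs)\|x-v\|$, and the triangle inequality applies. □

## 3. MAIN RESULTS

Throughout this section, $F:E\to E$ is $L$-Lipschitz and $\delta$-strongly accretive, with arbitrary $L,\delta>0$. Both algorithms will be covered by the following proposition. Its hypothesis (b) is a form of the strong nonexpansiveness of Bruck and Reich [3]; see also [1].

**Proposition 3.1.** *Let $T_1,\dots,T_N:E\to E$ be nonexpansive with $S=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$, and let $\{\lambda_n\}$ satisfy* (C3). *Let $\{x_n\},\{y_n\}\subset E$ satisfy $x_{n+1}=y_n-\lambda_nFy_n$, and put*

$$g_n(z)=\|x_n-z\|^2-\|y_n-z\|^2 .$$

*Suppose that, for each $z\in S$,*

(a) *$g_n(z)\ge0$ for all $n$;*

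(b) *along every subsequence on which $\{x_n\}$ is bounded and $g_n(z)\to0$, we have $y_n-T_iy_n\to0$ for all $i$.*

*Then $\mathrm{VI}^*(F,S)$ has a unique solution, and $\{x_n\}$ converges strongly to it.*

*Proof.* **Step 1. The sequence is bounded.** For $z\in S$, inequality (2.1) gives

$$\|x_{n+1}-z\|^2+g_n(z)+2\lambda_n\langle Fy_n,j(x_{n+1}-z)\rangle\le\|x_n-z\|^2. \tag{3.1}$$

Put $e_n=Fy_n-Fx_{n+1}$, so that $\|e_n\|\le L\lambda_n\|Fy_n\|$. Writing $Fy_n=(Fx_{n+1}-Fz)+Fz+e_n$ and using strong accretivity, we get

$$(1+2\delta\lambda_n)\|x_{n+1}-z\|^2+g_n(z)+2\lambda_n\langle Fz+e_n,j(x_{n+1}-z)\rangle\le\|x_n-z\|^2. \tag{3.2}$$

Fix $u\in S$ and let $d_n=\|x_n-u\|$. If $d_{n+1}>d_n$, then (3.2) and (a) yield

$$\delta d_{n+1}\le\|Fu\|+\|e_n\|\le\|Fu\|+L\lambda_n(\|Fu\|+Ld_{n+1}).$$

Since $\lambda_n\to0$, it follows that $d_{n+1}\le\max\{d_n,4\|Fu\|/\delta\}$ for all large $n$. Thus $\{x_n\}$, $\{y_n\}$ and $\{Fy_n\}$ are bounded. Consequently $x_{n+1}-y_n\to0$ and $e_n\to0$.

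**Step 2. We sum (3.2) with weights.** Let $P_0=1$ and $P_{k+1}=(1+\delta\lambda_k)P_k$. By (C3), $P_n\to\infty$. For a real sequence $\{a_k\}$ and for $v\in E$, define

$$M_n[a_k]=\frac1{P_n}\sum_{k=0}^{n-1}(P_{k+1}-P_k)a_k,\qquad \Phi_n(v)=M_n\big[\|x_{k+1}-v\|^2\big].$$

The weights are positive, their sum is $1-1/P_n$, and each of them tends to $0$ as $n\to\infty$. Hence $\limsup_nM_n[a_k]\le\limsup_ka_k$, and $M_n[a_k]\to a$ whenever $a_k\to a$.

Multiply (3.2), at the index $k$, by $P_k$, and note that

$$\delta\lambda_kP_k=P_{k+1}-P_k,\qquad(1+2\delta\lambda_k)P_k=P_{k+1}+(P_{k+1}-P_k).$$

On summing over $k<n$, the terms $P_k\|x_k-z\|^2$ telescope. We divide by $P_n$ and use $e_k\to0$ to obtain, for each $z\in S$,

$$\|x_n-z\|^2+\Phi_n(z)+M_n\Big[\frac{g_k(z)}{\delta\lambda_k}\Big]+\frac2\delta M_n\big[\langle Fz,j(x_{k+1}-z)\rangle\big]\le o(1). \tag{3.3}$$

The function $\Phi=\limsup_n\Phi_n$ is convex, is Lipschitz on bounded sets, and tends to $\infty$ as $\|v\|\to\infty$. By (P1), it attains its minimum over $E$ at some point $p$.

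**Step 3. The point $p$ lies in $S$.** Fix $i$ and put

$$T=T_i,\qquad\rho_k=\|x_{k+1}-Tx_{k+1}\|,\qquad h_k=\frac{g_k(u)}{\delta\lambda_k}\ge0.$$

The sequence $\{\rho_k\}$ is bounded, and (3.3) with $z=u$ shows that $C=\sup_nM_n[h_k]$ is finite.

For each $\varepsilon>0$, we have $\rho_k\le\varepsilon(1+h_k)$ for all large $k$. Indeed, suppose that this fails along a subsequence. There $\rho_k>\varepsilon$ and $\{h_k\}$ is bounded, so $g_k(u)\to0$. Then (b) and $x_{k+1}-y_k\to0$ give $\rho_k\to0$ along it, a contradiction. Hence $\limsup_nM_n[\rho_k]\le\varepsilon(1+C)$ for every $\varepsilon>0$, that is, $M_n[\rho_k]\to0$.

Since $\|x_{k+1}-Tp\|\le\|x_{k+1}-p\|+\rho_k$ and all these terms are bounded, we get $\Phi(Tp)\le\Phi(p)$. If $Tp\neq p$, then Lemma 2.1, applied to subsequences, gives $\eta>0$ such that $\Delta_{1/2}(x_{k+1}-p,\,x_{k+1}-Tp)\ge\eta$ for all $k$. Taking means and upper limits, we find

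$$\Phi\Big(\frac{p+Tp}2\Big)\le\frac{\Phi(p)+\Phi(Tp)}2-\eta<\Phi(p),$$

which is impossible. So $T_ip=p$ for every $i$.

**Step 4. The sequence converges to $p$.** Let $\varepsilon>0$. By (2.1) and (P2), there is $s\in(0,1/\delta)$ such that the point $q=p-sFp$ satisfies, for all $k$,

$$\begin{aligned}\|x_{k+1}-q\|^2&\le\|x_{k+1}-p\|^2+2s\langle Fp,j(x_{k+1}-p+sFp)\rangle\\&\le\|x_{k+1}-p\|^2+2s\langle Fp,j(x_{k+1}-p)\rangle+\delta s\varepsilon .\end{aligned}$$

Apply $M_n$ and add $\delta s$ times (3.3) with $z=p$. The terms containing $j$ cancel, and the term containing $g_k$ can be dropped by (a). This leaves

$$\Phi_n(q)+\delta s\|x_n-p\|^2\le(1-\delta s)\Phi_n(p)+\delta s\varepsilon+o(1). \tag{3.4}$$

Omitting the second term on the left, we get

$$\Phi(p)\le\Phi(q)\le(1-\delta s)\Phi(p)+\delta s\varepsilon,$$

so $\Phi(p)\le\varepsilon$. As $\varepsilon$ is arbitrary, $\Phi(p)=0$. Omitting instead the first term of (3.4), we now get $\limsup_n\|x_n-p\|^2\le\varepsilon$. Hence $x_n\to p$, and also $y_n\to p$.

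**Step 5. The point $p$ is the unique solution.** Let $z\in S$. By (3.1) and (a), the partial sums of $\sum_n\lambda_n\langle Fy_n,j(x_{n+1}-z)\rangle$ are bounded above. By (P2), the pairings converge to $\langle Fp,j(p-z)\rangle$. Since $\sum_n\lambda_n=\infty$, this limit is at most $0$. So $p$ solves $\mathrm{VI}^*(F,S)$. If $p'$ is also a solution, then

$$\delta\|p-p'\|^2\le\langle Fp-Fp',j(p-p')\rangle\le0,$$

and $p'=p$. □

In the rest of this section, $A_1,\dots,A_N$ are $m$-accretive operators on $E$ with $S=\bigcap_iA_i^{-1}0\ne\emptyset$. We write $J_{i,n}=J^{A_i}_{r_n^i}$ and $T_i=J_r^{A_i}$, so that $S=\bigcap_i\mathrm{Fix}(T_i)$.

### 3.1. A cyclic algorithm

**Algorithm 3.1.** [14] Starting from $x_0\in E$, compute for $n\ge0$

$$\begin{aligned}&y_n^0=x_n,\\&y_n^i=(1-\beta_n^i)y_n^{i-1}+\beta_n^iJ_{i,n}y_n^{i-1},\quad i=1,\dots,N,\\&x_{n+1}=y_n^N-\lambda_nFy_n^N.\end{aligned}$$

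**Theorem 3.1.** *Let $F$ be Lipschitz and strongly accretive, and assume* (C1)–(C3). *Then every sequence generated by Algorithm 3.1 converges strongly to the unique solution of $\mathrm{VI}^*(F,S)$.*

*Proof.* We check (a) and (b) for $y_n=y_n^N$. Let $z\in S$. Since $\|J_{i,n}y_n^{i-1}-z\|\le\|y_n^{i-1}-z\|$, we have

$$\|y_n^{i-1}-z\|^2-\|y_n^i-z\|^2\ge\Delta_{\beta_n^i}\big(y_n^{i-1}-z,\ J_{i,n}y_n^{i-1}-z\big)\ge0 .$$

The left-hand sides add up to $g_n(z)$, which proves (a).

Consider a subsequence on which $\{x_n\}$ is bounded and $g_n(z)\to0$. Along it, Lemma 2.1 gives $y_n^{i-1}-J_{i,n}y_n^{i-1}\to0$ for every $i$. Hence $y_n^i-y_n^{i-1}\to0$ for every $i$, and so $y_n-y_n^{i-1}\to0$. By Lemma 2.2, also $y_n^{i-1}-T_iy_n^{i-1}\to0$. As $T_i$ is nonexpansive, $y_n-T_iy_n\to0$. This proves (b), and Proposition 3.1 applies. □

### 3.2. A parallel algorithm

**Algorithm 3.2.** [14] Starting from $x_0\in E$, compute for $n\ge0$

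$$\begin{aligned}&y_n^i=(1-\beta_n^i)x_n+\beta_n^iJ_{i,n}x_n,\quad i=1,\dots,N,\\&y_n=y_n^{i_n},\ \text{ where } i_n \text{ maximizes } \|y_n^i-x_n\|,\\&x_{n+1}=y_n-\lambda_nFy_n.\end{aligned}$$

**Theorem 3.2.** *Let $F$ be Lipschitz and strongly accretive, and assume* (C1)–(C3). *Then every sequence generated by Algorithm 3.2 converges strongly to the unique solution of $\mathrm{VI}^*(F,S)$.*

*Proof.* For $z\in S$, we have as before

$$g_n(z)\ge\Delta_{\beta_n^{i_n}}\big(x_n-z,\ J_{i_n,n}x_n-z\big)\ge0,$$

which is (a). Along a subsequence as in (b), Lemma 2.1 gives $y_n-x_n\to0$. By Lemma 2.2, (C2) and the choice of $i_n$,

$$\alpha\|x_n-T_ix_n\|\le2\|y_n^i-x_n\|\le2\|y_n-x_n\|\to0$$

along it, for every $i$. Thus $y_n-T_iy_n\to0$, and Proposition 3.1 applies. □

**Remark 3.1.** By Remark 2.1, the mapping $F$ in Theorem 1.1 is Lipschitz. Hence Theorems 3.1 and 3.2 contain Theorem 1.1, and they show that it remains true without the condition $\delta+\lambda>1$.

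## 4. APPLICATIONS

The further convergence theorems of [14] follow in the same way. The first statement below contains [14, Theorem 4.1].

**Theorem 4.1.** *Let $E$ be a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and let $F:E\to E$ be Lipschitz and strongly accretive. Let $T_1,\dots,T_N:E\to E$ be nonexpansive with $S=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$. Under* (C2) *and* (C3), *Algorithms 3.1 and 3.2, with $T_i$ in place of $J_{i,n}$, converge strongly to the unique solution of $\mathrm{VI}^*(F,S)$.*

*Proof.* The proofs of Theorems 3.1 and 3.2 apply with $J_{i,n}=T_i$, and Lemma 2.2 is no longer needed. □

The second statement contains [14, Theorems 3.2, 3.4 and 4.2].

**Corollary 4.1.** *Let $H$ be a real Hilbert space, let $F:H\to H$ be Lipschitz and strongly monotone, and let $\mu>0$. Let $A_1,\dots,A_N$ be maximal monotone operators on $H$ with $S=\bigcap_iA_i^{-1}0\ne\emptyset$. Under* (C1)–(C3), *Algorithms 3.1 and 3.2, with $\mu F$ in place of $F$, converge strongly to the unique solution of $\mathrm{VI}^*(F,S)$. The same holds when $J_{i,n}$ is replaced by the metric projection onto a closed convex set $C_i$ and $S=\bigcap_iC_i\ne\emptyset$.*

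*Proof.* In a Hilbert space, maximal monotone operators are $m$-accretive and metric projections are nonexpansive. Apply Theorems 3.1, 3.2 and 4.1 to $\mu F$, and note that $\mathrm{VI}^*(\mu F,S)$ and $\mathrm{VI}^*(F,S)$ have the same solutions. □
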